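\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remarks}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb{K}}
\newcommand{\MS}{\mathcal{MS}}
\newcommand{\GL}{\mathcal{GL}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Simultaneous diagonalization with extra variables]{Simultaneous diagonalization via congruence with extra variables: maximal rank is asymptotic to generic rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that any $m$ real or complex symmetric $n\times n$ matrices are the leading submatrices of $m$ matrices of size at most $\frac{mn^2}{2(m+n)}+50(m+n)$ that are simultaneously diagonalizable via congruence. Almost every family needs size at least $\frac{mn^2}{2(m+n)}$, and the worst case is asymptotic to the generic case when $m$ and $n$ both tend to infinity. In particular, every commutative algebra of dimension $n$ is an ideal of an evolution algebra of dimension $n^2/4+O(n)$, and $1/4$ is best possible. The method also determines the leading term in two classical maximal rank problems over $\mathbb{R}$ and $\mathbb{C}$. The maximal rank of $m\times n\times p$ tensors is $\frac{mnp}{m+n+p}+O(m+n+p)$. The ratio of the maximal to the generic Waring rank of forms of degree $d\geq3$ in $n$ variables tends to $1$ as $n\to\infty$, uniformly in $d$.
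\end{abstract}

\maketitle

\section{Introduction}

This paper determines, up to a linear error, how much a family of symmetric $n\times n$ matrices $A_1,\ldots,A_m$ may have to be enlarged before it becomes simultaneously diagonalizable via congruence (SDC). We look for the least $r$ such that there are symmetric $r\times r$ matrices
\[
B_j=\begin{pmatrix}A_j&*\\ *&*\end{pmatrix},\qquad 1\leq j\leq m,
\]
and an invertible $P$ for which every $P^TB_jP$ is diagonal.

Bustamante, Mellon and Velasco \cite{BMV} characterised the complex families for which no enlargement is needed. Their conditions are restrictive, and Wang and Jiang \cite{WJ} proposed adding variables in order to diagonalize more quadratic programs. They showed that one extra variable suffices for almost every pair. For general $m$, and apart from a correction for the common kernel, $r$ is the least number of squares of linear forms whose span contains the $m$ quadratic forms $x^TA_jx$. Its value for a general complex family, the \emph{generic rank}, has been studied through secant varieties (see \cite{AB}). A count of parameters shows that it is at least $mn^2/(2(m+n))$.

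Generic results do not bound the rank of a given family, because special families can need more squares than general ones. Blekherman and Teitler \cite{BT} proved that the \emph{maximal rank} is at most twice the generic rank, over $\mathbb{R}$ and $\mathbb{C}$ and for every notion of rank considered here. When $m=n$, this is asymptotically no better than the trivial bound $n(n+1)/2$. We remove the factor two. By Theorem \ref{main} below, \emph{every} real or complex family can be enlarged to an SDC family of size
\begin{equation}\label{intro}
r\leq\frac{mn^2}{2(m+n)}+50(m+n).
\end{equation}
Nothing is assumed about the pencil or the kernels of the matrices.

The question behind \cite{BMV} came from evolution algebras, that is, commutative algebras having a basis whose distinct elements multiply to zero. An algebra is of this kind exactly when its structure matrices are SDC. Costoya, Fern\'andez Ouaridi and Viruel \cite{CFV} recently showed that a finite-dimensional commutative algebra is an ideal of some evolution algebra, and studied the least dimension of the latter. We show that for algebras of dimension $n$ the worst case is $n^2/4+O(n)$. There is also an interpretation in blind source separation with more sources than sensors \cite{DC}, where one fits $A_j=Q^TD_jQ$ with $Q$ of size $r\times n$ and $D_j$ diagonal. Inequality (\ref{intro}) locates the number of sources at which this model fits all data exactly.

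The gap between generic and maximal rank is older in two neighbouring problems, and our method applies to both. The first is the rank of tensors. The generic rank was studied by Strassen \cite{St} and Lickteig \cite{Li}; in format $n\times n\times n$ it is $\lceil n^3/(3n-2)\rceil$ for $n\neq3$. The best upper bound for the maximal rank that we know of is $n^2/2+O(n)$, which goes back to Atkinson and Stephens in 1979 \cite{AS}. Theorem \ref{tensors} covers all formats with three factors, and in this one it shows that the maximal rank is
\[
n^2/3+O(n).
\]

The second is the Waring problem for forms of degree $d\geq3$ in $n$ variables. By the Alexander--Hirschowitz theorem \cite{AH}, the generic rank is $\lceil\frac1n\binom{n+d-1}{d}\rceil$, with four exceptions. As $d\to\infty$, the ratio of the complex maximal rank to the generic rank tends to $2$ for binary forms and, by De Paris \cite{DP}, to $3/2$ for ternary forms. Upper bounds in more variables appear in \cite{Je,BD,BT}, the factor two of \cite{BT} being the best of these for large $n$. We prove that the ratio tends to $1$ as $n\to\infty$, uniformly in $d$ (Corollary \ref{uniform}).

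Our starting point is the argument of \cite{BT}, where a small multiple of a tensor is written as the difference of two tensors from an open set. We construct one tensor of very small rank that also has a long decomposition, of nearly generic length, which can be deformed in every direction. Subtracting this tensor then costs almost nothing. Deformable decompositions of zero are used in a similar way by Brosch and Shapiro \cite{BS} for powers of forms of higher degree. The grouping of matrices in pairs comes from \cite{AS,St}, our cancellations resemble Pan's trilinear aggregation \cite{Pan}, and Lemma \ref{translates} is the stationarity argument of \cite{Ad,BC}. The proofs of the upper bounds are self-contained and use no result on generic rank.

Section \ref{sec:2} fixes the notation. Section \ref{sec:3} proves (\ref{intro}) and summarises the construction as a procedure. Section \ref{sec:4} treats tensors and forms, and Section \ref{sec:5} lists what remains open.

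\section{Notation}\label{sec:2}

Throughout, $\K$ is $\mathbb{R}$ or $\mathbb{C}$. We write $\MS_n$ and $\GL_n$ for the symmetric and the invertible $n\times n$ matrices over $\K$. Let $V$ be the space of linear forms on $\K^n$ and $S^dV$ the space of forms of degree $d$. For sets $U,U'$ of forms, $U\cdot U'$ is the span of their products. A family $A=(A_1,\ldots,A_m)$ in $\MS_n$ is identified with its quadratic forms $q_j=x^TA_jx$, and so with an element of $\K^m\otimes S^2V$.

\begin{definition}
An \emph{SDC extension of size $r$} of $A$ is a family $B_1,\ldots,B_m\in\MS_r$ such that $A_j$ is the leading $n\times n$ submatrix of $B_j$ and, for some $P\in\GL_r$, all the $P^TB_jP$ are diagonal. The least such $r$ is denoted $e(A)$.
\end{definition}

\begin{definition}
The \emph{simple} elements of $\K^m\otimes S^2V$, of $\K^m\otimes\K^n\otimes\K^p$ and of $S^dV$ are, respectively, those of the form
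\[
c\otimes\ell^2,\qquad c\otimes a\otimes b,\qquad \lambda\ell^d\qquad(\ell\in V,\ \lambda\in\K).
\]
In each space, the \emph{rank} $\rk T$ is the least number of simple elements with sum $T$. In $S^dV$ it is called the Waring rank. The \emph{maximal rank} is the largest value of $\rk$, and the \emph{generic rank} is its value on a dense Zariski open set when $\K=\mathbb{C}$.
\end{definition}

We say that \emph{almost every} element has a property if the exceptions lie in a proper algebraic subset. We will often use the fact that finitely many non-empty Zariski open subsets of $\K^N$ have a common point.

The common kernel, which is split off in \cite{BMV}, accounts for the difference between $e(A)$ and $\rk A$.

\begin{lemma}\label{dictionary}
For $A_1,\ldots,A_m\in\MS_n$ we have $e(A)=\rk A+\dim\bigcap_j\ker A_j$.
\end{lemma}

\begin{proof}
An SDC family of size $r$ has the form $Q^TD_jQ$ with $Q\in\GL_r$ and $D_j$ diagonal. The first $n$ columns of $Q$ form an arbitrary $r\times n$ matrix of rank $n$. Hence $e(A)$ is the least number of linear forms that span $V$ and whose squares have every $q_j$ in their span.

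Let $\mathcal K$ be the common kernel and $\kappa$ its dimension. In any decomposition of $A$, the common zeros of the linear forms lie in $\mathcal K$. Adding at most $\kappa$ forms therefore makes them span $V$, so $e(A)\leq\rk A+\kappa$. Conversely, if the forms span $V$, then $\kappa$ of them restrict to a basis of $\mathcal K^*$. Compose all the forms with the projection along $\mathcal K$ onto the common zeros of these $\kappa$. This leaves each $q_j$ unchanged and removes $\kappa$ terms.
\end{proof}

All our upper bounds come from the following form of the argument in \cite{BT}.

\begin{lemma}\label{open}
Let $L$ be one of the three spaces above, and let $\Phi:\K^N\to L$ be a polynomial map whose values all have rank at most $r$. If the derivative of $\Phi$ at a point $\xi$ is surjective, then
\[
\rk T\leq r+\rk\Phi(\xi),\qquad\text{for every }T\in L.
\]
\end{lemma}

\begin{proof}
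By the implicit function theorem, the image of $\Phi$ contains a neighbourhood of $\Phi(\xi)$. Thus $\Phi(\xi)+\varepsilon T=\Phi(\xi')$ for some $\varepsilon>0$ and some $\xi'$, and then $T=\varepsilon^{-1}(\Phi(\xi')-\Phi(\xi))$.
\end{proof}

\section{Solving the extension problem}\label{sec:3}

\subsection{Preliminaries: arrays whose row sums have small rank}

We will need to place a prescribed set of products in a grid of prescribed shape, so that the row sums together have small rank. We first change the shape of a rectangle without cutting it too much. A $P\times Q$ rectangle means a product of two intervals of integers, with $P$ and $Q$ elements, and its \emph{half-perimeter} is $P+Q$.

\begin{lemma}\label{euclid}
If $PQ\leq kt$, then a $P\times Q$ rectangle can be partitioned into rectangles that have disjoint translates inside a $k\times t$ rectangle, and whose half-perimeters add up to at most $P+Q+k+t$.
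\end{lemma}

\begin{proof}
We use induction on $P+Q+k+t$. If $PQ=0$, or if $P\leq k$ and $Q\leq t$, no cut is needed. Otherwise, by symmetry, we may assume $P>k$. Then $t>Q$. Remove a $k\times Q$ rectangle from each of the two. This leaves rectangles of shapes $(P-k)\times Q$ and $k\times(t-Q)$. Their areas satisfy the same inequality, and the sum of their half-perimeters has dropped by $k+Q$, the half-perimeter of the piece removed.
\end{proof}

Let $V,V'$ be vector spaces. A \emph{Hankel array} of shape $P\times Q$ is an array of pairs
\[
(\alpha_j,\beta_{j+l})\in V\times V',\qquad 1\leq j\leq P,\quad 1\leq l\leq Q.
\]
Any product $\{\alpha_1,\ldots,\alpha_P\}\times\{\beta_1,\ldots,\beta_Q\}$ is the set of entries of such an array, as one sees by extending the $\beta$'s periodically.

\begin{lemma}\label{array}
Consider a Hankel array of shape $P\times Q$, and let $kt\geq PQ$. There are pairs $(a_{i\nu},b_{i\nu})$, for $1\leq i\leq t$ and $1\leq\nu\leq k$, with the following properties.
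\begin{enumerate}
\item[(i)] Each pair is $(0,0)$ or an entry of the array, and every entry occurs.
\item[(ii)] For any $y_\nu\in V$, $y'_\nu\in V'$ and $\theta_\nu\in\K$, the tensors
\[
\sum_\nu\theta_\nu\,a_{i\nu}\otimes b_{i\nu},\qquad
\sum_\nu\theta_\nu\,y_\nu\otimes b_{i\nu},\qquad
\sum_\nu\theta_\nu\,a_{i\nu}\otimes y'_\nu\qquad(1\leq i\leq t)
\]
all lie in the span of one set of at most $3(P+Q+k+t)$ tensors of the form $v\otimes v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Move the entries into the grid by Lemma \ref{euclid}, with $j$ corresponding to $\nu$ and $l$ to $i$. Put $(0,0)$ in the unused places. Then (i) holds.

For (ii), consider the contribution of one piece, of shape $P_0\times Q_0$. After shifting indices, on this piece
\[
a_{i\nu}=\alpha_\nu,\qquad b_{i\nu}=\beta_{\nu+i},\qquad 0\leq\nu<P_0,\quad 0\leq i<Q_0.
\]
Choose $P_0+Q_0-1$ distinct positive integers $\tau_s$. Since Vandermonde matrices are invertible, there are $\gamma_s\in V'$ with $\beta_j=\sum_s\tau_s^j\gamma_s$ for $0\leq j\leq P_0+Q_0-2$. For any $v_\nu\in V$ we then have
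\[
\sum_\nu v_\nu\otimes\beta_{\nu+i}=\sum_s\tau_s^i\Big(\sum_\nu\tau_s^\nu v_\nu\Big)\otimes\gamma_s .
\]
On the right only the scalars $\tau_s^i$ depend on $i$. Taking $v_\nu=\theta_\nu\alpha_\nu$ and $v_\nu=\theta_\nu y_\nu$ deals with the first two sums. The third lies in the span of the $P_0$ tensors $\alpha_\nu\otimes y'_\nu$. The piece thus needs at most $3(P_0+Q_0)$ tensors, and we add over the pieces.
\end{proof}

\subsection{A family of small rank with a deformable decomposition}\label{sec:construction}

In this subsection we assume that $n^2\geq2(m+n)$. Let $k$ be the largest even integer not exceeding $n^2/(m+n)$, so that $2\leq k<n$. Put
\[
h=n-k,\qquad t_1=\Big\lceil\frac h2\Big\rceil,\qquad t_2=\Big\lceil\frac{h^2}{2k}\Big\rceil,\qquad t=t_1+t_2 .
\]
Then $\frac{hn}{2k}\leq t<\frac{hn}{2k}+2$. The choice of $k$ gives $\frac{hn}{k}=\frac{n^2}{k}-n\geq m$, as well as $k\geq\frac{n^2}{2(m+n)}$ and $h<\frac{mn}{m+n}+2$. Therefore
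\begin{equation}\label{sizes}
m\leq2t,\qquad t\leq m+n+2,\qquad tk\leq\frac{mn^2}{2(m+n)}+3n .
\end{equation}
We will work with $2t$ matrices, grouped in $t$ pairs.

Name the coordinates $y_1,\ldots,y_k,z_1,\ldots,z_h$, and let $w_j=y_{2j-1}+y_{2j}$ for $1\leq j\leq k/2$. Reading the indices of $z$ modulo $h$, consider the Hankel arrays
\[
(w_j,z_{j+l})\ \text{ of shape }\ \tfrac k2\times h,\qquad\qquad
(z_j,z_{j+l})\ \text{ of shape }\ h\times\lfloor\tfrac h2\rfloor .
\]
By Lemma \ref{array}, with $V'=V$, place the first in $t_1$ rows of length $k$ and the second in $t_2$ further rows. We obtain pairs $(a_{i\nu},b_{i\nu})$ for $1\leq i\leq t$ and $1\leq\nu\leq k$. The linear forms $u_{i\nu}:=a_{i\nu}+b_{i\nu}$ include
\begin{equation}\label{included}
\text{all }\ w_j+z_l,\qquad\text{and all }\ z_j+z_l\ \text{ with }j\neq l.
\end{equation}

Now introduce parameters $f=(f_1,\ldots,f_t)\in\K^t$ and $g=(g_1,\ldots,g_k)\in V^k$, and set
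\begin{equation}\label{points}
x_{i\nu}:=(1-f_i)\,u_{i\nu}+f_i\,y_\nu .
\end{equation}
Let $T_0\in\K^{2t}\otimes S^2V$ be the family whose $i$th pair of quadratic forms is
\begin{equation}\label{T0}
\sum_{\nu=1}^k(1,\nu)\otimes x_{i\nu}^2\in\K^2\otimes S^2V,\qquad 1\leq i\leq t.
\end{equation}
This presents $T_0$ with $tk$ squares. Far fewer are needed.

\begin{lemma}\label{small}
For every $f$, we have $\rk T_0\leq\frac32n+12\big(t+\frac52n\big)$.
\end{lemma}

\begin{proof}
Expanding (\ref{points}) gives
\begin{align*}
x_{i\nu}^2={}&(1-f_i)^2(a_{i\nu}^2+b_{i\nu}^2)+f_i^2y_\nu^2\\
&+2(1-f_i)^2a_{i\nu}b_{i\nu}+2f_i(1-f_i)(y_\nu b_{i\nu}+a_{i\nu}y_\nu).
\end{align*}
The first line lies in the span of the $n+k/2$ squares $y_\nu^2$, $z_l^2$, $w_j^2$. In the second line the scalar coefficients do not depend on $\nu$. Its sums over $\nu$, with weights $\theta_\nu=1$ and $\theta_\nu=\nu$, are therefore covered by Lemma \ref{array}(ii), followed by the multiplication map $V\otimes V\to S^2V$.

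For the two arrays, the quantities $P+Q+k+t$ of that lemma add up to at most
\[
\big(\tfrac k2+h+k+t_1\big)+\big(h+\tfrac h2+k+t_2\big)=t+\tfrac52n .
\]
The two weights thus require at most $6(t+\frac52n)$ products of two linear forms. Each product is a difference of two squares.
\end{proof}

We next show that the long presentation (\ref{T0}) can be deformed in every direction, once a few terms with coefficient zero have been added to it. Let $U\subseteq S^2V$ be the span of all the squares
\[
x_{i\nu}^2,\qquad g_\nu^2,\qquad y_\nu^2,\qquad z_l^2,
\]
and for $1\leq i\leq t$ let
\[
W_i:=\K^2\otimes U+\sum_{\nu=1}^k(1,\nu)\otimes(x_{i\nu}\cdot V)\subseteq\K^2\otimes S^2V .
\]

\begin{lemma}\label{full}
There is a choice of $(f,g)$ such that $W_i=\K^2\otimes S^2V$ for all $i$.
\end{lemma}

\begin{proof}
Each $W_i$ is spanned by vectors that depend polynomially on $(f,g)$. So the condition $W_i=\K^2\otimes S^2V$ is Zariski open, and it suffices to satisfy it for each $i$ separately, by parameters that may depend on $i$.

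Fix $i$. Take $f_i=1$, $f_{i'}=0$ for $i'\neq i$, and $g_\nu=u_{i\nu}$. Then $x_{i\nu}=y_\nu$, so
\begin{equation}\label{own}
(1,\nu)\otimes y_\nu v\in W_i,\qquad\text{for all }\nu\text{ and all }v\in V.
\end{equation}
Moreover $U$ contains $u_{i'\nu}^2$ for all $i'$ and $\nu$, and hence the squares of the forms (\ref{included}). We check that $\K^2\otimes q\subseteq W_i$ for every quadratic monomial $q$.

The monomials $y_\nu^2$ and $z_l^2$ lie in $U$, and by (\ref{included}) so does $z_jz_l$. For $q=y_\mu y_\nu$ with $\mu\neq\nu$, (\ref{own}) gives both $(1,\mu)\otimes q$ and $(1,\nu)\otimes q$, and these span $\K^2\otimes q$.

The monomials $y_\nu z_l$ remain. Let $\mu=2j-1$ and $\nu=2j$. Since $(w_j+z_l)^2\in U$, the cases already treated give
\[
\K^2\otimes(y_\mu+y_\nu)z_l\subseteq W_i .
\]
Subtracting $(1,\mu)\otimes y_\mu z_l$ shows that $(1,\mu)\otimes y_\nu z_l\in W_i$. By (\ref{own}) we also have $(1,\nu)\otimes y_\nu z_l\in W_i$. Thus $W_i$ contains $\K^2\otimes y_\nu z_l$, and then also $\K^2\otimes y_\mu z_l$.
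\end{proof}

\subsection{The general case}

We can now prove the main result.

\begin{theorem}\label{main}
Let $m,n\geq1$ and let $\K$ be $\mathbb{R}$ or $\mathbb{C}$. Every family $A_1,\ldots,A_m\in\MS_n$ satisfies
\[
\rk A\leq e(A)\leq\frac{mn^2}{2(m+n)}+50(m+n).
\]
Almost every family has $\rk A>\frac{mn^2}{2(m+n)}$, and is not a limit of families of rank at most $\frac{mn^2}{2(m+n)}$.
\end{theorem}

\begin{proof}
The simple elements form a variety of dimension $m+n-1$. So the families of rank at most $r$ lie in an algebraic set of dimension at most $r(m+n-1)$. For $r\leq mn^2/(2(m+n))$ this is less than $mn(n+1)/2$, which proves the last assertion.

The squares of the coordinates and of their pairwise sums span $S^2V$. Hence
\begin{equation}\label{trivial}
e(A)\leq n(n+1)/2,
\end{equation}
and this gives the upper bound when $n^2<2(m+n)$.

Otherwise we use Subsection \ref{sec:construction}, with $(f,g)$ fixed as in Lemma \ref{full}. Define a map with values in $\K^{2t}\otimes S^2V$ by
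\begin{equation}\label{Phi}
\Phi=\sum_{i,\nu}c_{i\nu}\otimes\ell_{i\nu}^2+\sum_{v}c_v\otimes v^2 .
\end{equation}
Here $v$ runs through the list of $k+n$ fixed forms $g_\nu,y_\nu,z_l$, and the variables are $\ell_{i\nu}\in V$ and $c_{i\nu},c_v\in\K^{2t}$. All values of $\Phi$ have rank at most $tk+2n$.

Let $\xi$ be the point where $\ell_{i\nu}=x_{i\nu}$, $c_v=0$, and $c_{i\nu}$ has $(1,\nu)$ as its $i$th pair of coordinates and zeros elsewhere. Then $\Phi(\xi)=T_0$. Varying the coefficient vectors shows that the image of the derivative at $\xi$ contains $\K^{2t}\otimes U$. Varying $\ell_{i\nu}$ shows that it contains $c_{i\nu}\otimes(x_{i\nu}\cdot V)$. It therefore contains $W_1\oplus\cdots\oplus W_t$, which is the whole space.

Complete $A$ with zero matrices to a family of $2t$ matrices. Lemmas \ref{dictionary}, \ref{open} and \ref{small}, together with (\ref{sizes}), give
\begin{align*}
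e(A)&\leq n+(tk+2n)+\tfrac32n+12\big(t+\tfrac52n\big)\\
&\leq\frac{mn^2}{2(m+n)}+\tfrac{99}2n+12m+24\leq\frac{mn^2}{2(m+n)}+50(m+n).\qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{ratio}
As $\min(m,n)\to\infty$, the largest value of $e(A)$, the maximal rank and the generic rank are all $(1+o(1))\frac{mn^2}{2(m+n)}$.
\end{corollary}

\begin{proof}
If $m\leq n^{3/2}$, the relative error in Theorem \ref{main} is
\[
\frac{100(m+n)^2}{mn^2}\leq200\Big(\frac m{n^2}+\frac1m\Big),
\]
which tends to $0$. If $m>n^{3/2}$, the ratio of (\ref{trivial}) to the main term is $(1+\frac1n)(1+\frac nm)$, which tends to $1$.
\end{proof}

For embeddings in evolution algebras (compare \cite{CFV}) we obtain the following.

\begin{corollary}\label{evolution}
Every commutative, not necessarily associative, $\K$-algebra of dimension $n$ is isomorphic to an ideal of an evolution algebra of dimension at most $n^2/4+100n$. Almost every such algebra is not a subalgebra of any evolution algebra of dimension at most $n^2/4$.
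\end{corollary}

\begin{proof}
Apply Theorem \ref{main} to the $n$ structure matrices $A$ of the algebra $\mathcal A$. Its product can be written
\[
xy=\sum_{i=1}^r\ell_i(x)\ell_i(y)\,c_i,
\]
with $r=e(A)$, $c_i\in\mathcal A$ and the $\ell_i$ spanning $\mathcal A^*$. The map $\iota=(\ell_1,\ldots,\ell_r):\mathcal A\to\K^r$ is injective. On the standard basis of $\K^r$ define $e_i^2=\iota(c_i)$ and $e_ie_j=0$ for $i\neq j$. Then $\iota$ is a homomorphism. Its image contains all products, so it is an ideal.

Conversely, let $\mathcal A$ be a subalgebra of an evolution algebra of dimension $r$. Restricting the product to $\mathcal A$ and composing with a linear projection onto $\mathcal A$ gives $\rk A\leq r$.
\end{proof}

\subsection{A procedure to construct the extension}

For $n^2\geq2(m+n)$, the proof amounts to the following steps. The first two depend only on $m$ and $n$.

\begin{enumerate}
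\item Compute $k,h,t$, and fill the grid with the forms $u_{i\nu}$ by the subtractive algorithm of Lemma \ref{euclid}.
\item Choose $(f,g)$ and check by linear algebra that every $W_i$ is the whole space. Almost every choice passes this test. Form $T_0$ and its short decomposition from Lemma \ref{small}.
\item Given $A$, solve $\Phi=T_0+\varepsilon A$ near $\xi$, for a sufficiently small $\varepsilon>0$.
\item Subtract the short decomposition of $T_0$ and divide by $\varepsilon$. Take the resulting linear forms as the rows of a matrix, and complete it by further columns to an invertible $Q$. With the coefficients of $q_j$ on the diagonal of $D_j$, the extension is $B_j=Q^TD_jQ$.
\end{enumerate}

\begin{remark}
The map $\Phi$ has an analytic right inverse near $T_0$. So one $\varepsilon$ serves for all $A$ in a given ball, and there the linear forms and their coefficients depend analytically on $A$. We give no estimate for $\varepsilon$ and make no claim about running time. The constant $50$ has not been optimised, and the bound improves on earlier ones only for large $m$ and $n$.
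\end{remark}

\begin{example}[$m=2$]\label{pair}
Let $n$ be even, and let $(A_1,A_2)$ be the direct sum of $n/2$ copies of the pair
\[
\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\]
The matrix $A_1^{-1}A_2$ has $n/2$ nilpotent Jordan blocks of size two. The pair therefore has tensor rank $3n/2$ \cite{Ja}, and $e(A)\geq3n/2$. Almost every complex pair is SDC, so the generic rank is $n$. Thus the error term in Theorem \ref{main} cannot be replaced by one that is $o(m+n)$ for all formats, and Corollary \ref{ratio} fails if only $n$ is required to grow.
\end{example}

\section{The maximal rank of tensors and of forms}\label{sec:4}

\subsection{Rectangular matrices}

The construction carries over to matrices with no symmetry.

\begin{theorem}\label{tensors}
Let $\sigma=m+n+p$. Over $\mathbb{R}$ or $\mathbb{C}$, the maximal rank of $m\times n\times p$ tensors lies between
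\[
\frac{mnp}{\sigma}\qquad\text{and}\qquad\frac{mnp}{\sigma}+25\sigma .
\]
\end{theorem}

\begin{proof}
The lower bound is a count of parameters. For the upper bound, permute the factors so that $m\geq n,p$. The rank is always at most $np$, so we may assume $np\geq\sigma$. Let $k$ be the largest even integer not exceeding $2np/\sigma$. Then $2\leq k<\min(n,p)\leq\sigma/3$ and $k\geq np/\sigma$.

Give $V=\K^n$ a basis $y_1,\ldots,y_k,z_1,\ldots,z_{n-k}$, and $V'=\K^p$ a basis $y'_1,\ldots,y'_k$, $z'_1,\ldots,z'_{p-k}$. Define $w_j$ and $w'_j$ as before. The sets
\[
\big(\{w_j\}\cup\{z_j\}\big)\times\{z'_l\}\qquad\text{and}\qquad\{z_j\}\times\{w'_l\}
\]
are the entries of Hankel arrays of shapes $(n-\frac k2)\times(p-k)$ and $(n-k)\times\frac k2$. Together they have $M=np-\frac k2(n+p)$ entries. Place each, by Lemma \ref{array}, in the least possible number of rows of length $k$. The total number $t$ of rows satisfies $M/k\leq t<M/k+2$. The choice of $k$ then gives
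\[
m\leq2t,\qquad t\leq\sigma+2,\qquad tk\leq\frac{mnp}\sigma+\sigma+2k .
\]

With parameters $f_i\in\K$, $g_\nu\in V$ and $g'_\nu\in V'$, put
\[
x_{i\nu}=(1-f_i)a_{i\nu}+f_iy_\nu,\qquad x'_{i\nu}=(1-f_i)b_{i\nu}+f_iy'_\nu .
\]
Let $T_0\in\K^{2t}\otimes V\otimes V'$ have $\sum_\nu(1,\nu)\otimes x_{i\nu}\otimes x'_{i\nu}$ as its $i$th pair of slices. For the two arrays, the quantities $P+Q+k+t$ add up to $t+2n+p\leq3\sigma+2$. Expanding $x_{i\nu}\otimes x'_{i\nu}$, and applying Lemma \ref{array}(ii) with both weights to all terms except $y_\nu\otimes y'_\nu$, we get
\[
\rk T_0\leq k+6(3\sigma+2).
\]

Let $U$ be the span of all $x_{i\nu}\otimes x'_{i\nu}$, $g_\nu\otimes g'_\nu$ and $y_\nu\otimes y'_\nu$, and let
\[
W_i=\K^2\otimes U+\sum_\nu(1,\nu)\otimes\big(x_{i\nu}\otimes V'+V\otimes x'_{i\nu}\big).
\]
Fix $i$, and take $f_i=1$, the other $f_{i'}=0$, and $(g_\nu,g'_\nu)=(a_{i\nu},b_{i\nu})$. Then $U$ contains all $y_\nu\otimes y'_\nu$, $z_j\otimes z'_l$, $w_j\otimes z'_l$ and $z_j\otimes w'_l$. For $\mu\neq\nu$, the tensor $y_\mu\otimes y'_\nu$ occurs in $W_i$ with both coefficients $(1,\mu)$ and $(1,\nu)$. The last paragraph of the proof of Lemma \ref{full}, applied to $w_j\otimes z'_l$ and to $z_j\otimes w'_l$, shows that $W_i$ contains all $\K^2\otimes y_\nu\otimes z'_l$ and all $\K^2\otimes z_j\otimes y'_\nu$. So $W_i=\K^2\otimes V\otimes V'$. By openness, one choice of parameters gives this for all $i$.

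As in (\ref{Phi}), let $\Phi$ be the sum of $tk$ variable simple tensors and of the $2k$ fixed tensors $g_\nu\otimes g'_\nu$, $y_\nu\otimes y'_\nu$ with variable coefficient vectors. Its derivative is surjective at the point that represents $T_0$. By Lemma \ref{open}, every tensor has rank at most
\[
tk+3k+18\sigma+12\leq\frac{mnp}{\sigma}+19\sigma+5k+12\leq\frac{mnp}{\sigma}+25\sigma .\qedhere
\]
\end{proof}

\subsection{Forms of fixed degree}

Let $R(n,d)$ be the maximal Waring rank in $S^dV$ over $\K$. A count of parameters bounds both the generic rank and $R(n,d)$ from below by
\begin{equation}\label{lower}
\frac1n\binom{n+d-1}{d}\geq\frac{n^{d-1}}{d!}.
\end{equation}
We recall that, by polarization, a product of $d$ linear forms has Waring rank at most $2^{d-1}$.

In this subsection $d\geq3$ is fixed, $s=d(d-1)$ and $k=s^{d-1}/d$. Implied constants depend only on $d$.

\begin{lemma}\label{local}
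Let $E_1,\ldots,E_d$ have dimension $s$. For each $q$ there is a subspace $U_q\subseteq\bigotimes_{j\neq q}E_j$, spanned by $k$ decomposable tensors, such that
\[
\sum_{q=1}^dE_q\otimes U_q=E_1\otimes\cdots\otimes E_d,
\]
the factors being put in their natural order.
\end{lemma}

\begin{proof}
Divide a basis of $E_1$ into $d-1$ sets $B_2,\ldots,B_d$ of $d$ vectors. For $q\geq2$, let $F_q\subseteq\bigotimes_{j\neq1,q}E_j$ be spanned by $(d-1)s^{d-2}/d$ independent decomposable tensors. Put $U_q=\spn(B_q)\otimes F_q$, which has dimension $(d-1)s^{d-2}=k$.

Each $E_q\otimes F_q$ has codimension $k$ in $E=E_2\otimes\cdots\otimes E_d$. Decomposable tensors span $E$, so $k$ general ones span a complement to all these $d-1$ subspaces at once. Let $U_1$ be that complement. For $b\in B_q$, the sum in the statement contains $b\otimes(U_1+E_q\otimes F_q)=b\otimes E$.
\end{proof}

\begin{theorem}\label{waring}
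For fixed $d\geq3$, over $\mathbb{R}$ or $\mathbb{C}$,
\[
R(n,d)=\frac{n^{d-1}}{d!}+O(n^{d-2}).
\]
\end{theorem}

\begin{proof}
By (\ref{lower}), only the upper bound is needed. Adding fewer than $s$ variables, we may assume $n=st$. Write $V=\bigoplus_{j\in\mathbb{Z}/t}V_j$, where the block $V_j$ has basis $x_{j,1},\ldots,x_{j,s}$. For $J\subseteq\mathbb{Z}/t$ let $V_J$ be the product of the $V_j$ with $j\in J$; it is isomorphic to their tensor product.

Call a $d$-element subset of $\mathbb{Z}/t$ a \emph{cell} if its sum is zero. A $(d-1)$-element set lies in at most one cell, so there are at most $t^{d-1}/d!$ cells. Call a $(d-1)$-element set \emph{bad} if it lies in no cell. The elements of a bad set, suitably ordered, satisfy $2j_1+j_2+\cdots+j_{d-1}=0$, so there are $O(t^{d-2})$ bad sets. Call a $d$-element set \emph{ordinary} if it is not a cell and has no bad subset.

\smallskip
\emph{Step 1: a subspace of forms of small rank.} Let $U\subseteq S^{d-1}V$ be spanned by
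\begin{itemize}
\item the monomials with two factors, possibly equal, from one block;
\item the monomials in $V_I$, for $I$ bad;
\item the products of a monomial of degree $d-2$ with a form $\sum_jx_{j,\alpha}$, $1\leq\alpha\leq s$.
\end{itemize}
These are $O(n^{d-2})$ products of linear forms. Hence every element of $N:=U\cdot V$ has rank $O(n^{d-2})$. We claim that
\begin{equation}\label{cover}
S^dV=N+\sum_{J\ \mathrm{ordinary}}V_J .
\end{equation}
Since $d\geq3$, the space $N$ contains every monomial with two factors from one block. It also contains $V_J$ whenever $J$ has a bad subset. So only the monomials $\mu x_{j,\alpha}\in V_C$, with $C$ a cell, remain. Now $\mu\sum_{j'}x_{j',\alpha}\in N$, and no other term of this sum belongs to a cell. This proves (\ref{cover}).

\smallskip
\emph{Step 2: the long decomposition.} Take as parameters functions $f_q:\mathbb{Z}/t\to\K$ and vectors $w_{q,j,\nu}\in V_j$, for $1\leq q\leq d$ and $1\leq\nu\leq k$. For a cell $C$ and $j\in C$, put
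\[
v_{C,j,\nu}=\sum_{q=1}^d\Big(\prod_{i\in C}f_q(i)\Big)w_{q,j,\nu},\qquad
\ell_{C,j,\nu}=v_{C,j,\nu}+\sum_{i\in C}v_{C,i,\nu}.
\]
There are at most $dk\,t^{d-1}/d!=n^{d-1}/d!$ forms $\ell_{C,j,\nu}$. Let $\Phi$ be the sum of one variable $d$th power for each of them and of a variable element of $N$. Let $\xi$ be the point given by the $\ell_{C,j,\nu}$ and $0\in N$.

\smallskip
\emph{Step 3: the derivative is surjective for suitable parameters.} Its image is $N+\sum\ell_{C,j,\nu}^{d-1}\cdot V$. Fix $C$ and $\nu$, and write $\pi_i=\prod_{j\in C\setminus\{i\}}v_{C,j,\nu}$. Modulo $U$,
\[
\ell_{C,j,\nu}^{d-1}\equiv(d-1)!\,\Big(2\sum_{i\in C}\pi_i-\pi_j\Big),\qquad j\in C .
\]
Apart from the factor $(d-1)!$, the matrix of this system has eigenvalues $2d-1$ and $-1$, so it is invertible. The image thus contains every $\pi_i\cdot V$.

Let $J=\{j_1,\ldots,j_d\}$ be ordinary, and let $C_q$ be the cell containing $J\setminus\{j_q\}$. These cells are distinct, because $J$ is not a cell. The image contains the subspace
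\begin{equation}\label{inblock}
\sum_{q=1}^d\sum_{\nu=1}^kV_{j_q}\cdot\prod_{j\in J\setminus\{j_q\}}v_{C_q,j,\nu}\subseteq V_J .
\end{equation}
If each $f_q$ is the indicator function of $C_q$, then $v_{C_q,j,\nu}=w_{q,j,\nu}$, and these vectors can be chosen freely. By Lemma \ref{local}, equality holds in (\ref{inblock}) for some choice. Equality is a Zariski open condition, so one choice of parameters gives it for all ordinary $J$. By (\ref{cover}), the derivative is then surjective.

\smallskip
\emph{Step 4: the rank of $\Phi(\xi)$.} Modulo $N$ we have $\ell_{C,j,\nu}^d\equiv2\,d!\prod_{i\in C}v_{C,i,\nu}$. Expand this product, and replace $d!$ times the sum over cells by the sum over ordered cells. It follows that $\Phi(\xi)$ is congruent to $2d$ times the sum, over $\nu$ and over $(q_1,\ldots,q_d)\in\{1,\ldots,d\}^d$, of
\begin{equation}\label{convolution}
\sum_{j_1+\cdots+j_d=0}\lambda_1(j_1)\cdots\lambda_d(j_d),\qquad
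\lambda_i(j):=f_{q_1}(j)\cdots f_{q_d}(j)\,w_{q_i,j,\nu}\in V_j .
\end{equation}
We have included the tuples with a repeated index, since their terms lie in $N$.

Represent $\mathbb{Z}/t$ by $0,\ldots,t-1$. Then (\ref{convolution}) is the sum of the coefficients of $1,\tau^t,\tau^{2t},\ldots$ in
\[
\prod_{i=1}^d\Big(\sum_{j=0}^{t-1}\tau^j\lambda_i(j)\Big),
\]
a polynomial in $\tau$ of degree less than $dt$. By interpolation, it is a linear combination of $dt$ values of this polynomial, each of which is a product of $d$ linear forms. Hence $\rk\Phi(\xi)=O(n)+O(n^{d-2})$, and Lemma \ref{open} completes the proof.
\end{proof}

\subsection{Forms of arbitrary degree}

In large degree, a relation among binary forms is enough. The next lemma is the stationarity argument of Blomenhofer and Casarotti \cite{BC}, who build on \AA dlandsvik \cite{Ad}. We include the proof, because we apply it to a subspace that is not a tangent space.

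\begin{lemma}\label{translates}
Let $W\subseteq S^dV$ have dimension $w>0$, and let $D=\dim S^dV$. Then $S^dV$ is the sum of at most $D/w+w$ translates $gW$, with $g\in\GL_n$.
\end{lemma}

\begin{proof}
Spanning is an open condition, so it suffices to treat $\K=\mathbb{C}$. For $g=(g_1,\ldots,g_j)\in\GL_n^j$ put $S(g)=\sum_ig_iW$, and let $s_j$ be its largest dimension. For $g$ in a dense open set,
\[
\dim(W\cap S(g))=a_j:=w+s_j-s_{j+1}.
\]
The sequence $a_j$ is non-decreasing and $a_0=0$.

Suppose that $a_j=a_{j+1}>0$. For general $g_1,\ldots,g_{j+1}$, the intersection of $W$ with $S(g_1,\ldots,g_{j+1})$ is then unchanged when the first or the last entry is dropped. Applying this $j$ times along a general sequence $g_1,\ldots,g_{2j}$ gives
\[
W\cap S(g_1,\ldots,g_j)=W\cap S(g_{j+1},\ldots,g_{2j}).
\]
Fixing the first $j$ entries, we find a subspace $I\neq0$ contained in $S(g)$ for all $g$ in a dense open set $O$. Fix $g\in O$. For $\gamma$ in a dense open subset of $\GL_n$ we have $(\gamma^{-1}g_1,\ldots,\gamma^{-1}g_j)\in O$, and so $\gamma I\subseteq S(g)$. By continuity this holds for every $\gamma$. Since $S^dV$ is an irreducible representation, $s_j=D$.

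Let $j_0$ be the first index with $a_{j_0}>0$. Then $j_0w=s_{j_0}\leq D$. The numbers $a_{j_0},\ldots,a_{j_0+w}$ lie in $\{1,\ldots,w\}$, so two consecutive ones are equal.
\end{proof}

\begin{theorem}\label{lines}
For $n,d\geq3$, over $\mathbb{R}$ or $\mathbb{C}$,
\[
R(n,d)\leq(d+2)\left(\frac{1}{(n-1)d+1}\binom{n+d-1}{d}+(n-1)d+1\right).
\]
\end{theorem}

\begin{proof}
Let $x_1,x_2$ be two coordinates. Taking a finite difference of order $d+1$ gives
\[
\sum_{j=0}^{d+1}(-1)^j\binom{d+1}{j}(x_1+jx_2)^d=0 .
\]
The powers $(x_1+jx_2)^{d-1}$ span the binary forms of degree $d-1$. So the space $W=\sum_j(x_1+jx_2)^{d-1}\cdot V$ has dimension $(d+1)+(n-2)d=(n-1)d+1$. Choose translates $g_iW$ as in Lemma \ref{translates}, and let
\[
\Phi=\sum_i\sum_{j=0}^{d+1}(-1)^j\binom{d+1}{j}\ell_{ij}^d .
\]
At $\ell_{ij}=g_i(x_1+jx_2)$ this map vanishes and has surjective derivative. Now apply Lemma \ref{open}.
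\end{proof}

\begin{corollary}\label{uniform}
Let $\rho(n,d)$ be the ratio of $R(n,d)$ to $\frac1n\binom{n+d-1}{d}$. Over $\mathbb{R}$ or $\mathbb{C}$:
\begin{enumerate}
\item[(i)] $\sup_{d\geq3}\rho(n,d)\to1$ as $n\to\infty$;
\item[(ii)] $\limsup_{d\to\infty}\rho(n,d)\leq n/(n-1)$, for each $n\geq4$.
\end{enumerate}
Both statements therefore hold for the ratio of maximal to generic Waring rank.
\end{corollary}

\begin{proof}
Write $D=\binom{n+d-1}{d}$. By (\ref{lower}) and Theorem \ref{lines},
\[
1\leq\rho(n,d)\leq\Big(1+\frac2d\Big)\frac n{n-1}+\frac{n^2d(d+2)}{D}.
\]
For fixed $n\geq4$ the last term tends to $0$ as $d\to\infty$, which gives (ii).

For $n\geq3$, the quotient $D/\binom{d+2}{2}$ is non-decreasing in $d$, and at $d=3$ it is at least $n^3/60$. So the last term is at most $120/n$ for all $d\geq3$. Given $\varepsilon>0$, it follows that $\rho(n,d)\leq1+\varepsilon$ for all $d\geq4/\varepsilon$, once $n$ is large in terms of $\varepsilon$. Theorem \ref{waring} covers the finitely many remaining degrees.
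\end{proof}

\section{Discussion}\label{sec:5}

The criterion of \cite{BMV} lists three obstructions to SDC: a common kernel that is too small for the rank of the pencil, failure to commute, and failure to be diagonalizable. Theorem \ref{main} shows that no combination of them costs more than $O(m+n)$ variables beyond what a general family already needs. It also shows that allowing arbitrarily small perturbations, or allowing complex transformations of real matrices, lowers the worst case by at most $O(m+n)$.

The second-order term remains open. Example \ref{pair} shows that it has order $n$ for two matrices, but we do not know whether the maximal and generic ranks differ by order $n$ when $m=n$. Nor do we know whether $O(m+n)$ can be replaced by $O(n)$ when $m$ is much larger than $n$. For complex forms, the constant $n/(n-1)$ of Corollary \ref{uniform}(ii) is the true limit when $n=2$ or $3$, and it would be interesting to decide whether this persists.

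The tensors $T_0$ and their two decompositions can be chosen rational, but Lemma \ref{open} uses the implicit function theorem. Our results therefore give no bound over $\mathbb{Q}$ or over a fixed finite field. For applications to optimisation and signal processing, the next task is to find a well-conditioned choice of $(f,g)$ and an explicit admissible value of $\varepsilon$.

\end{document}
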